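\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Local and global interactions in the best shot game: phase diagram and critical windows on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ramezanpour, Realpe-Gomez and Zecchina studied the best shot game with uniform random payoffs and a global interaction of strength $h$. They excluded pure Nash equilibria from parts of the field--magnetization plane and conjectured that exponentially many survive at positive fields. We determine the phase diagram on random regular graphs with $N$ players and fixed degree $K\ge3$, for $|h|=o(N)$. For fixed $h$, with high probability, there is no pure equilibrium if $h<0$, there are exponentially many if $0\le h<1/2$, and there are exactly two if $h\ge1/2$. The transitions at $h=0$ and $h=1/2$ have widths $N^{-1/r}$ and $N^{-1/4}$, where $r=3\cdot2^{K-1}-1$. We obtain the limiting probability of existence in the first window and the limiting distribution of the number of equilibria in the second.
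\end{abstract}

\maketitle

\section{Introduction}\label{S1}

An agent in a network often responds both to her neighbors and to the average behavior of the population. The two incentives can conflict, and adding a global term to a graphical game may destroy all its pure Nash equilibria. A natural test case is the best shot game, where a player wants to be active exactly when none of her neighbors is. Without the global term its equilibria are the maximal independent sets (mIS) of the graph \cite{BK,GGJVY}.

Ramezanpour, Realpe-Gomez and Zecchina \cite{RRZ} gave this game random payoffs and added a term $h\sigma_i m$, where $m$ is the average strategy or magnetization. Their rigorous result on it, Remark (4), excludes two regions. For $h>0$ no equilibrium has $2\rho_{max}-1<m<0$, where $\rho_{max}$ is the independence ratio of the graph. For $0<2hm<1$ the probability of an equilibrium vanishes in the thermodynamic limit. From numerical evidence they conjectured that exponentially many equilibria survive for $h>0$ and $m<0$. They also observed a critical field where equilibria dominated by the global term appear. Their annealed approximation puts it near $0.43$ for degree $3$.

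Here we replace these exclusions by the full phase diagram, for random regular graphs of fixed degree $K\ge3$ and fields $|h|=o(N)$. The conjecture holds for every fixed $0<h<1/2$ and fails for $h\ge1/2$. The critical field is $1/2$ for every $K$. We also find exactly where nonexistence begins and ends, with explicit limit laws at both edges. At $h=0$ this rests on an extremal result: on the $K$-regular tree one must turn $3\cdot2^{K-1}-1$ best responses from inactive to active to destroy all equilibria, and there is essentially one way to do so with that number.

Section \ref{S2} reviews earlier work and defines the model. Section \ref{S3} deals with the local game obtained by freezing the magnetization. The main results are in section \ref{S4}, and section \ref{S5} concludes. The proofs are completed in appendix \ref{proofs}.

\section{Related works and definitions}\label{S2}

Graphical games were introduced in Ref.~\cite{KLS}, with a dynamic program on trees whose boolean messages we use below. Freezing an aggregate variable and then imposing consistency is the approach of Refs.~\cite{HS,RRZ}. Maximal independent sets of random graphs were analyzed by the cavity method in Ref.~\cite{DPR}.

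Daskalakis, Dimakis and Mossel \cite{DDM} proved nonexistence in sparse games with independent payoffs by finding small subgames of matching pennies type. Remark (4) of Ref.~\cite{RRZ} adapts this idea to paths of three players, and our nonexistence bounds build on both papers. Similar obstructions were recently used for games of conformists and rebels \cite{CSZ,PCZ}. Existence results for independent payoffs require degrees growing at least logarithmically, or an almost empty graph \cite{DDM,PT}. We know of no result on the present model beyond Ref.~\cite{RRZ}.

Let $\mathcal G$ be a simple $K$-regular graph on $N$ players, with $K\ge3$ fixed, and let $\partial i$ be the set of neighbors of $i$. We identify a profile $\underline\sigma\in\{-1,+1\}^N$ with its set $S$ of plus players and call $\tau_i=S\cap\partial i$ the \emph{pattern} seen by $i$. The payoffs are
\begin{equation}
M_i=M_i^{local}(\sigma_i|\tau_i)+h\sigma_i m,\qquad m=\frac1N\sum_j\sigma_j .
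\end{equation}
As in Ref.~\cite{RRZ}, the local payoffs are drawn independently and uniformly from $[0,1]$. The two values belonging to each pattern $\tau$ are then ordered so that plus is preferred if and only if $\tau=\emptyset$. Their absolute difference is the \emph{gap} $D_i(\tau)$. The $2^KN$ gaps are independent, and
\begin{equation}
\Pr(D>t)=(1-t)^2,\qquad 0\le t\le1 .
\end{equation}

The global term favors plus over minus by the amount $t_i=2h(m-\sigma_i/N)$, the \emph{bias} of player $i$. Ties have probability zero and are ignored. So $S$ is an equilibrium (always meaning a pure one) if and only if, for every $i$,
\begin{equation}\label{nash}
i\in S\iff
\begin{cases}
D_i(\emptyset)>-t_i,&\tau_i=\emptyset,\\
D_i(\tau_i)<t_i,&\tau_i\ne\emptyset .
\end{cases}
\end{equation}
The field $h$ may depend on $N$, and we always assume $|h|=o(N)$. Thus $|t_i|\le2|h|$, and the biases in one profile differ by at most $4|h|/N=o(1)$. Some such restriction is needed, since balanced equilibria appear for $h<-N/2$ \cite{RRZ}.

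Let $Z_-$ and $Z_+$ count the equilibria with $m<0$ and $m\ge0$, and put $Z=Z_-+Z_+$. Following Ref.~\cite{RRZ}, $H_\pm$ are the plus and minus players who play their locally preferred strategy, and $U_\pm$ are those who do not. Let $\rho_{min}N$ and $\rho_{max}N$ be the smallest and largest sizes of a mIS of $\mathcal G$. We assume throughout that the sequence of graphs satisfies:

(G1) $\rho_{max}\le1/2-\gamma$ for a constant $\gamma>0$.

(G2) For every fixed $\ell$, there are $O(\ln N)$ cycles of length at most $\ell$.

A uniformly random $K$-regular graph satisfies (G1) with high probability (w.h.p.), by the first moment bound \cite{B81}. Its expected number of cycles of each fixed length is bounded \cite{B80}. By a diagonal argument it lies w.h.p.\ in a family satisfying both conditions, so our results apply to it. From now on the graph is given and probabilities refer to the payoffs. The positive constants $c,C$ depend only on $K$ and $\gamma$, and $N$ is large.

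\section{Local graphical games}\label{S3}

\subsection{Defects and traps}

Give all players the same bias $t>0$. Then Eq.~\eqref{nash} differs from the best shot rule only at the pairs $(i,\tau)$ with $\tau\ne\emptyset$ and $D_i(\tau)<t$. We call these the \emph{defects at level $t$}, and $i$ is the \emph{owner} of $(i,\tau)$. For any set $\mathcal D$ of pairs with nonempty patterns, a \emph{solution} is a set $S$ satisfying
\begin{equation}\label{rule}
i\in S\iff \tau_i=\emptyset\ \text{ or }\ (i,\tau_i)\in\mathcal D .
\end{equation}
Put
\begin{equation}
a=2^{K-1},\qquad r=3a-1 .
\end{equation}
A player \emph{follows} her neighbor $l$ if her defects are exactly the $a$ patterns containing $l$. She \emph{opposes} $l$ if they are exactly the $a-1$ nonempty patterns not containing $l$. For a path $(u,v,w)$, the \emph{trap} $\mathcal T(u,v,w)$ is the set of $r$ defects in which $u$ opposes $v$, $v$ follows $u$, and $w$ follows $v$. Different ordered paths give different traps, so $\mathcal G$ has $K(K-1)N$ of them.

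Three players with these rules cannot all be satisfied. If $v$ is minus, then $u$ is plus, so $v$ must be plus. If $v$ is plus, then $u$ is minus and $w$ is plus, so $v$ must be minus. Every other obstruction on the tree is larger:

\textbf{Theorem (1)}: Let $\mathcal D$ be a finite set of defects on the infinite $K$-regular tree, $K\ge3$. If there is no solution, then $|\mathcal D|\ge r$, with equality if and only if $\mathcal D$ is a trap.

\subsection{Maximal independent sets}

To restore the consistency of $m$ we need to control the sizes of maximal independent sets.

\textbf{Lemma (1)}: Let $F$ be a finite graph with maximum degree at most $K$ and $e(F)$ edges.

(i) $F$ has at most $2^{e(F)}$ maximal independent sets.

(ii) Deleting a vertex changes their smallest and largest sizes by at most $K$.

(iii) Consecutive values among their sizes differ by at most $K^2$.

\noindent Moreover, for the graph $\mathcal G$:

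(iv) $\rho_{max}-\rho_{min}\ge c$.

(v) If each vertex is kept independently with a fixed probability $p$, then w.h.p.\ every independent set of kept vertices has size at most $[p/(1+p)+o(1)]N$.

\section{Global graphical games}\label{S4}

\subsection{Rigorous results}

Put $\delta=\max(0,1-2h)$. The main result is the following.

\textbf{Theorem (2)}: Let $K\ge3$ be fixed, assume (G1) and (G2), and let $|h|=o(N)$.

(a) If $h<0$, then
\begin{equation}\label{lawa}
\Pr(Z>0)=\exp\Big\{-K(K-1)N\big[4|h|(1-2\rho_{max})\big]^{r}\Big\}+o(1).
\end{equation}
Moreover, $\Pr(Z>0)\le C\exp\{-cN\min(1,|h|)^r\}$.

(b) If $0\le h<1/2$ and $N\delta^4\to\infty$, then w.h.p.\ $Z_+=0$, $\ln Z\ge cN\delta^4$, and
\begin{equation}\label{lawb}
\ln Z=\frac{K\ln2}{2}\,N\delta^4\,[1+O(\delta)+o(1)]+O(\ln N).
\end{equation}
For fixed $0<h<1/2$, w.h.p.\ the sets $H_+,H_-,U_-$ have size of order $N$ in every equilibrium.

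(c) If $KN\delta^4\to\mu\in[0,\infty)$, then in distribution
\begin{equation}\label{lawc}
(Z_-,Z_+)\to\big(2^{A_1},\ 2^{A_2}\,\mathbf 1\{A_3=0\}\big),
\end{equation}
where $A_1,A_2,A_3$ are independent Poisson variables with means $\mu/2,\mu,\mu$.

(d) If $h\ge1/2$, then w.h.p.\ there are exactly two equilibria, those with $m=\pm1$.

\medskip
Every sequence of fields has a subsequence covered by one of these cases. For fixed $h$, the theorem excludes all magnetizations with $0<2hm<1$ at once, so on these graphs it contains the second half of Remark (4) of Ref.~\cite{RRZ}. Parts (b) and (d) settle the conjecture of that paper. By part (c), an equilibrium with $m\ge0$ exists with limiting probability $e^{-\mu}$, so such equilibria appear at $h=1/2-\Theta(N^{-1/4})$.

For $K=3$ the window in Eq.~\eqref{lawa} has width $N^{-1/11}$. This slow decay is consistent with the equilibria found in Ref.~\cite{RRZ} inside the excluded region at $N=10^4$.

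The first half of Remark (4) also has a sharp form. Let $\rho_{min}(p)N$ and $\rho_{max}(p)N$ be the expected smallest and largest sizes of a mIS when each vertex of $\mathcal G$ is kept independently with probability $p$.

\textbf{Theorem (3)}: Under the same assumptions on $\mathcal G$, fix $h\ge0$, $m_0\in(-1,0)$ and $\epsilon>0$. Put $\rho=(1+m_0)/2$ and $p=\max(0,1-2h|m_0|)^2$.

(a) If $\rho\notin[\rho_{min}(p)-\epsilon,\rho_{max}(p)+\epsilon]$ for large $N$, there is $\epsilon'>0$ such that w.h.p.\ no equilibrium has $|m-m_0|\le\epsilon'$.

(b) If $\rho_{min}(p)+\epsilon\le\rho\le\rho_{max}(p)-\epsilon$ for large $N$, then w.h.p.\ some equilibrium has $|m-m_0|\le2N^{-1/2}$.

\subsection{Best Response algorithm for positive fields}\label{S42}

Let $h\ge0$, and consider a profile whose minority has $k<N/2$ players. All biases point toward the majority. Their strength is $\theta_k$ on minority players and $\theta_{k+1}$ on the others, where
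\begin{equation}\label{theta}
\theta_k=2h\,\frac{N-2k+1}{N}\ \ge\ 1-\delta-\frac{2k}N .
\end{equation}
The sets $V_k=\{i:D_i(\emptyset)>\theta_k\}$ increase with $k$. When $m<0$ no bias is positive, so a player with a plus neighbor plays minus. Equation \eqref{nash} therefore gives:

\textbf{Lemma (2)}: For $h\ge0$, a set $S$ of size $k<N/2$ is an equilibrium if and only if $S$ is independent, $S\subseteq V_k$, and every player in $V_{k+1}\setminus S$ has a neighbor in $S$.

Let $V^*=\{i:D_i(\emptyset)>2h\}$, which lies in $V_k$ for all $k\ge1$. Start from any independent $S\subseteq V^*$. While some player in $V_{|S|+1}\setminus S$ has no neighbor in $S$, add her to $S$. Each step is a best response and preserves both independence and the inclusion $S\subseteq V_{|S|}$. By (G1) the size stays below $N/2$. So the process stops at an equilibrium containing the initial set, whatever the payoffs are.

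Suppose $V^*$ contains an induced matching with $\nu$ edges. We may start from any choice of one endpoint per edge, and different choices lead to different equilibria. Hence
\begin{equation}\label{matching}
Z_-\ge2^{\nu}.
\end{equation}

\section{Conclusion}\label{S5}

For the best shot game with uniform random payoffs and a global field $|h|=o(N)$, on random regular graphs of fixed degree $K\ge3$, we found that: (i) Pure equilibria disappear at negative fields of order $N^{-1/r}$, because of traps on three players. (ii) For fixed $0\le h<1/2$ they are exponentially many and all have negative magnetization. Their entropy vanishes as $(K/2)(1-2h)^4\ln2$ when $h\to1/2$. (iii) Equilibria of positive magnetization appear in a window of width $N^{-1/4}$ below $h=1/2$, beyond which only the two polarized profiles remain. We have not determined the exact entropy at a general field in $[0,1/2)$, nor the behavior at negative fields of order $N$.

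\appendix

\section{Proofs of Lemma (1) and Theorems (1) to (3)}\label{proofs}

We use two standard tools. First, a sum of indicators, each independent of all but $O(1)$ others, has variance at most a constant times its mean. If the mean diverges, the sum is w.h.p.\ $1+o(1)$ times the mean.

Second, mark each gap independently with probability $\pi\to0$. Take a fixed number of disjoint families $\mathcal F_b$ of $n$-element sets of gaps, with $n$ fixed and each gap in $O(1)$ sets. If $|\mathcal F_b|\pi^n\to\lambda_b<\infty$, then the numbers of fully marked sets converge to independent Poisson variables with means $\lambda_b$. This follows from Theorem 2 of Ref.~\cite{AGG}. Its error terms are $O(\pi)$ here, because two distinct sets contain at least $n+1$ gaps between them.

\medskip
\textbf{On Lemma (1)}:
(i) Given a mIS, orient its incident edges away from it and the other edges arbitrarily. The mIS is then the set of vertices with no incoming edge.

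(ii) A mIS of $F-v$ becomes one of $F$ after adding at most $v$. A mIS of $F$ becomes one of $F-v$ after removing $v$, if present, and adding at most $K$ neighbors of $v$.

(iii) To move from a mIS $I$ toward another one $J$, add a vertex of $J\setminus I$, remove its neighbors, and complete to a mIS. The size changes by at most $K^2$ and the overlap with $J$ grows. Repeating this reaches $J$.

(iv) By (G2) there are $cN$ vertices, at mutual distance at least $9$, whose balls of radius $4$ induce trees. The union $J$ of their spheres of radius $3$ is independent. After deleting $J$ and its neighbors, each chosen vertex is the center of a component that is a star with $K$ leaves. Add to $J$ a fixed mIS of the other components, and then either all centers or all leaves. The two resulting sizes differ by $(K-1)cN$.

(v) Fix $\ell$. For a non-backtracking walk with $\ell$ positions, let $g$ be the largest number of pairwise nonconsecutive positions at kept vertices. By regularity, each position of a uniformly chosen walk is a uniform vertex. So an independent set $S$ of kept vertices satisfies $\ell|S|/N\le\bar g$, the average of $g$ over all walks.

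Selecting positions greedily from the left attains $g$. On a self-avoiding walk, position $n$ is selected with probability $g_n=p(1-g_{n-1})$, where $g_0=0$. Summing gives $(1+p)\langle g\rangle\le p\ell+1$. By (G2) a fraction $1-o(1)$ of the walks is self-avoiding. Each walk meets $O(1)$ others, so $\bar g$ has variance $O(1/N)$. Since $\ell$ is arbitrary, the claim follows. $\square$

\medskip
\textbf{On Theorem (1)}:
For a directed edge $j\to i$, the \emph{branch} of $j$ is her component after deleting that edge. Her other $K-1$ neighbors $l$ are her children. A pair $(\sigma_j,\sigma_i)$ is \emph{allowed} if it extends to a profile in which all players of the branch obey Eq.~\eqref{rule}. Let $x_j,y_j,z_j\in\{0,1\}$ indicate that the pairs
\[
(-,-),\qquad(+,-),\qquad(-,+),
\]
respectively, are not allowed. We call $x_jy_jz_j$ the \emph{label} of $j$. A branch without defects has label $000$, as one sees by alternating signs between generations.

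\emph{The lower bound.} Let $n_j$ be the number of defects in the branch and $d_j$ the number owned by $j$. We claim that
\begin{equation}\label{cost}
n_j\ge(a-1)x_j+ay_j+az_j .
\end{equation}
Since $n_j=d_j+\sum_l n_l$, this follows by induction on the depth of the deepest defect from
\begin{eqnarray}
y_j&\le&\sum_l z_l,\label{I}\\
(a-1)x_j+az_j&\le&d_j+\sum_l[(a-1)x_l+ay_l].\label{II}
\end{eqnarray}
If all $z_l=0$, then $j$ can be plus with all her neighbors minus. This proves \eqref{I}.

For \eqref{II}, let $Q$ be the family of possible sets of plus children when $j$ is minus. These are the sets containing every child with $x_l=1$ and none with $y_l=1$. If $x_j=1$, every nonempty $\tau\in Q$ is a defect of $j$. If $z_j=1$, so is $\tau\cup\{i\}$ for every $\tau\in Q$. Hence
\begin{equation}\label{own}
d_j\ge x_j|Q\setminus\{\emptyset\}|+z_j|Q| .
\end{equation}
If $Q$ is empty, some child has $x_l=y_l=1$ and contributes $2a-1$. Then \eqref{II} holds, and equality requires $x_j=z_j=1$ and $d_j=0$. Otherwise $|Q|=a2^{-s}$ with $s=\sum_l(x_l+y_l)$, and there are three cases.
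\begin{itemize}
\item If $s=0$, then \eqref{II} is \eqref{own}.
\item If $s=1$, the sum in \eqref{II} is either $a-1$ with $\emptyset\notin Q$, or $a$ with $\emptyset\in Q$. When $x_j=z_j=1$, the right side is at least $2a-1$. When $x_j+z_j=1$, it is at least $3a/2-1>a$, because $a\ge4$. When $x_j=z_j=0$, it is positive. So equality requires $x_j=z_j=1$.
\item If $s\ge2$, either all $x_l=0$ and the sum is at least $2a$, or $\emptyset\notin Q$ and the right side is at least $2a-2+x_j+z_j$. In both cases \eqref{II} is strict.
\end{itemize}
This proves \eqref{cost}.

Now suppose there is no solution. Let $j_0$ be a leaf, or the only vertex, of the smallest subtree containing all owners. Direct an edge from $j_0$ to a neighbor outside this subtree. The opposite branch has no defects, so it allows all three pairs. Therefore $j_0$ has label $111$, and $|\mathcal D|\ge3a-1=r$.

\emph{The case of equality.} If $|\mathcal D|=r$, then \eqref{cost}, \eqref{I} and \eqref{II} are equalities throughout the branch of $j_0$. Consider a player $j$ in it, with parent $i$.

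Unless $x_j=z_j=1$, the cases above give $s=0$, and $j$ owns only the defects counted in \eqref{own}. Her children have label $000$, and so no defects in their branches, except for one child with label $001$ when $y_j=1$. In particular:
\begin{itemize}
\item With label $100$, $j$ opposes $i$.
\item With label $001$, $j$ follows $i$, and $(+,+)$ is allowed.
\item With label $011$, $j$ follows $i$ and one child follows $j$.
\item Label $110$ cannot occur. Here $j$ would oppose $i$ and a child would follow $j$. Both could be plus with $i$ minus, contradicting $y_j=1$.
\end{itemize}
If $x_j=z_j=1$ and $Q$ is nonempty, equality leaves three possibilities:

(A) $s=0$, and all nonempty patterns of $j$ are defects;

(B) $s=1$, a child $l$ has $x_l=1$, and $j$ follows $l$;

(C) $s=1$, a child $l$ has $y_l=1$, and $j$ opposes $l$.

\noindent With label $101$, all children have $z_l=0$ and none has label $110$, so $Q$ is nonempty. In cases (A) and (C) the pattern $\{i\}$ is a defect, so $(+,+)$ is allowed. Thus a player with label $101$ for whom $(+,+)$ is not allowed follows a child with label $100$, and her other children have label $000$.

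Return to $j_0$. She owns a defect, so her $Q$ is nonempty. By \eqref{I} she has a child $l$ with $z_l=1$, and by the choice of $j_0$ no other child has defects in its branch. In cases (A) and (B) the pattern $\{l\}$ is a defect of $j_0$, so $y_{j_0}=1$ implies that $(+,+)$ is not allowed for $l$. This excludes (A), where $l$ has label $001$. In case (B), $l$ has label $101$, so she follows a child $l'$ who opposes her, and $\mathcal D=\mathcal T(l',l,j_0)$. In case (C), $l$ has label $011$, and $\mathcal D=\mathcal T(j_0,l,l')$ for a child $l'$ of $l$. $\square$

\medskip
\textbf{Preliminary bounds for Theorem (2)}:
Put $\eta=2^{-K-7}$. Choose a small constant $t_0>0$ so that, with probability $1-e^{-cN}$, fewer than $\min(\eta,\gamma/2)N$ players own a gap outside $[t_0,1-t_0]$. On this event every equilibrium satisfies:

(B1) Either $m\le-\gamma$, or all biases are at least $t_0/2$.

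(B2) Either there are fewer than $\eta N$ minus players, or all biases are at most $1-t_0/2$.

\noindent Indeed, the biases differ by $o(1)$. If one is below $t_0/2$, all are below $t_0$. Then the nonexceptional plus players form an independent set, and (G1) gives $m\le-\gamma$. If one is above $1-t_0/2$, all are above $1-t_0$, and every nonexceptional player is plus.

Next let $0<t\le t_0/2$. Suppose that the $r$ gaps of $\mathcal T(u,v,w)$ are below $t$ and that all other gaps of $u,v,w$ exceed $1-t_0/2$. Then these players obey the rules of the trap for all biases in $[t,1-t_0/2]$. This has probability at least $ct^r$, and $\mathcal G$ contains $cN$ disjoint paths on three vertices. So
\begin{equation}\label{strip}
\Pr\big(\text{some equilibrium has all biases in }[t,1-t_0/2]\big)\le e^{-cNt^r}.
\end{equation}

\textbf{Lemma (3)}: There is a constant $\delta_0>0$ such that, if $h\ge0$ and $\delta\le\delta_0$, then w.h.p.\ every equilibrium has minority size
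\[
k=\min(|S|,N-|S|)\le2^{K+5}N\delta^2+N^{2/3}.
\]

\emph{Proof.} Equilibria with $m\ge0$ and $k\ge\eta N$ are excluded by (B1), (B2) and \eqref{strip}.

Consider $m<0$ and $k\ge\eta N$. By Lemma (2), $S$ is an independent subset of $V_k$, so $k/N\le1/2-\gamma$. For $0<\rho<1/2$ we have $4\rho^2/(1+4\rho^2)<\rho$. By compactness we can choose $\delta_0<\gamma/2$ such that $p=(2\rho+3\delta_0)^2$ satisfies $p/(1+p)<\rho$ for all $\rho\in[\eta,1/2-\gamma]$. If $k/N\in[\rho,\rho+\delta_0]$, then \eqref{theta} gives
\[
V_k\subseteq\{i:D_i(\emptyset)>1-2\rho-3\delta_0\}.
\]
By Lemma (1)(v), w.h.p.\ this set has no independent subset of size at least $\rho N$. Finitely many such intervals cover the range of $k/N$.

Finally let $2^{K+5}N\delta^2+N^{2/3}<k<\eta N$. Every minority player owns a gap above $\theta_k$. The number of such gaps is binomial, with mean at most
\[
2^KN(\delta+2k/N)^2\le2^{K+1}N\delta^2+2^{K+3}k^2/N\le k/8 .
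\]
It reaches $k$ with probability at most $(e/8)^k$, and the sum over $k>N^{2/3}$ tends to zero. $\square$

\medskip
\textbf{On Theorem (2a)}:
Let $h<0$. If there are fewer than $\eta N$ minus players, the biases are negative. So by (B2) they are always at most $1-t_0/2$. By (B1) they are at least $\min(\gamma|h|,t_0/2)$. Equation \eqref{strip} now gives the exponential bound, and hence \eqref{lawa} when $N|h|^r\to\infty$.

Passing to subsequences, we may therefore assume $N(4|h|)^r\to\kappa<\infty$ and $\rho_{max}\to\rho_*$. For fixed $0<\rho<1/2$ put
\[
t=2|h|(1-2\rho),\qquad\lambda(\rho)=K(K-1)\kappa(1-2\rho)^r .
\]
A gap is below $t$ with probability $2t-t^2$. So the number of traps contained in the defect set at level $t$ is asymptotically Poisson with mean $\lambda(\rho)$.

Join two defects if their owners are within distance $5$, and call the components \emph{clusters}. W.h.p.\ the following hold at level $2|h|$, and hence at every lower level:

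(E1) There are $o(N)$ defects.

(E2) Each cluster has at most $r$ defects.

(E3) The ball of radius $5r$ around each owner induces a tree.

\noindent All three are first moment bounds. The expected number of defects is $O(N|h|)$. That of connected sets of $r+1$ defects is $O(N|h|^{r+1})=o(1)$. By (G2), that of owners violating (E3) is $O(|h|\ln N)=o(1)$.

\emph{Upper bound.} Take $\rho>\rho_*$. In any equilibrium, the plus players without defects at level $2|h|$ form an independent set. By (E1), $|S|\le(\rho_*+o(1))N$, so all biases lie in $[t,2|h|]$. If the defects at level $t$ contain a trap, then by (E2) its three players have no further defects at level $2|h|$. In that case there is no equilibrium. Thus $\limsup\Pr(Z>0)\le e^{-\lambda(\rho)}$.

\emph{Lower bound.} Take $\rho\in(\rho_*-c,\rho_*)$, with $c$ from Lemma (1)(iv). With probability $e^{-\lambda(\rho)}+o(1)$, (E1)--(E3) hold and the defect set $\mathcal D$ at level $t$ contains no trap. We work on this event.

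Consider a cluster of $\mathcal D$, with set of owners $W$. By (E2) and (E3), all vertices within distance $5$ of $W$ lie in a ball that we can identify with a ball of the infinite tree. By Theorem (1), the defects of this cluster have a solution $S_W$ on that tree. Let $P_W$ be the part of $S_W$ within distance $2$ of $W$, and let $P$ be the union of the sets $P_W$. Different clusters are at distance at least $6$, so no edge joins two different sets $P_W$. Let $F$ be $\mathcal G$ with $P$ and its neighbors deleted.

We claim that $S=P\cup I$ is a solution for $\mathcal D$ whenever $I$ is a mIS of $F$. By \eqref{rule}, every minus player of $S_W$ has a plus neighbor. So each vertex within distance $1$ of $W$ lies in $P_W$ or is adjacent to it. On these vertices $S$ therefore agrees with $S_W$, and all owners obey \eqref{rule}. A non-owner in $P_W$ has no neighbor in $S_W$, hence none in $S$. A vertex of $I$ has no neighbor in $S$, and every vertex outside $S$ has one. This proves the claim.

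Only $o(N)$ vertices were deleted to form $F$. By Lemma (1)(ii)--(iv) we can choose $I$ with $\big||S|-\rho N\big|\le K^2$. All true biases of $S$ are then positive and within $C|h|/N$ of $t$. The probability that any gap is this close to $t$ is $O(|h|)=o(1)$. If none is, \eqref{rule} and \eqref{nash} agree for $S$, which is then an equilibrium. Thus $\liminf\Pr(Z>0)\ge e^{-\lambda(\rho)}$. Letting $\rho\to\rho_*$ in both bounds gives \eqref{lawa}. $\square$

\medskip
\textbf{On Theorem (2b)}:
By (B1), an equilibrium with $m\ge0$ has all biases in $[t_0/2,2h]$. For an edge $(i,j)$, suppose that $D_i(\partial i)$ and $D_j(\partial j\setminus i)$ exceed $2h$, and that all other gaps of the players in $\partial i\cup\partial j$ are below $t_0/2$. In such an equilibrium the other neighbors of $i$ and $j$ are plus. Equation \eqref{nash} then demands both $\sigma_i=-\sigma_j$ and $\sigma_j=\sigma_i$, which is impossible. This event has probability at least $c\delta^4$, and there are $cN$ edges with disjoint sets $\partial i\cup\partial j$. So $Z_+=0$ w.h.p.

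Each player lies in $V^*$ with probability $\delta^2$. W.h.p.\ $V^*$ spans $(1+o(1))KN\delta^4/2$ edges. A greedy choice gives an induced matching with at least a fraction $1/(2K^2)$ of them, so $\ln Z\ge cN\delta^4$ by \eqref{matching}. The isolated edges of $V^*$ also form an induced matching. Their expected number is at least $(1-2K\delta^2)KN\delta^4/2$, which gives the lower bound in \eqref{lawb}.

For $\delta>\delta_0$, the upper bound in \eqref{lawb} follows from $Z\le2^N$. For $\delta\le\delta_0$, Lemmas (2) and (3) show that every equilibrium is a mIS of the graph induced by some $V_k\subseteq\{i:D_i(\emptyset)>1-\delta'\}$, where
\[
\delta'=\delta+2^{K+6}\delta^2+2N^{-1/3}=\delta[1+O(\delta)+o(1)].
\]
W.h.p.\ this set spans $e'\le(1+o(1))KN\delta'^4/2$ edges. Lemma (1)(i) gives $Z\le N2^{e'}$, as required.

Finally fix $0<h<1/2$. In every equilibrium $H_+=S$ dominates $V^*$, so $|H_+|\ge|V^*|/(K+1)$. The set $H_-$ consists of the neighbors of $S$, so $|H_-|\ge|S|$ by regularity. Since $\theta_k\ge4h\gamma$, a player belongs to $U_-$ whenever she and all her neighbors have $D(\emptyset)<4h\gamma$. W.h.p.\ this holds for a positive fraction of the players. $\square$

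\medskip
\textbf{On Theorem (2c) and (2d)}:
By Lemma (3) we need only consider minority sizes $k\le k_1=\lfloor2N^{2/3}\rfloor$. All biases then have strength in $[\theta_*,\theta_0]$, where $\theta_*=1-\delta-5N^{-1/3}$. Call a gap \emph{large} if it exceeds $\theta_*$, and let $W$ be the set of owners of large gaps. Players outside $W$ always side with the majority.

Put $p_*=\Pr(D>\theta_*)$ and $p_0=\Pr(D>\theta_0)$. Both $KNp_*^2$ and $KNp_0^2$ tend to $\mu$, so $Np_*^3\to0$ and $N(p_*^2-p_0^2)\to0$. First moment bounds now show that w.h.p.\ $W$ induces only isolated players and isolated pairs, and that each member of a pair has exactly one large gap, which exceeds $\theta_0$. The number of pairs has bounded mean.

\emph{The games of the pairs.} Once the sign of the majority is fixed, each pair $(i,j)$ plays a two-player game whose best responses do not depend on $k$.

For a minus majority, $i$ plays opposite to $j$ if her large gap is $D_i(\emptyset)$, and otherwise always plays minus. So the pair has two equilibria if both large gaps have the empty pattern, and one otherwise. Let $A_1$ count the pairs with two.

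For a plus majority, $i$ plays opposite to $j$ if her large gap is $D_i(\partial i)$. She copies $j$ if it is $D_i(\partial i\setminus j)$, and otherwise always plays plus. The pair has two equilibria if both play opposite or both copy, and we let $A_2$ count these pairs. It has none if one plays opposite and the other copies, and we let $A_3$ count these. Every other pair has one equilibrium.

The three counts correspond to disjoint families of $KN/2$, $KN$ and $KN$ pairs of gaps. They therefore converge to independent Poisson variables with means $\mu/2,\mu,\mu$. To prove \eqref{lawc}, it remains to show that w.h.p.\ each choice of equilibria for all the pairs extends to exactly one equilibrium with the given majority.

\emph{Consistency of the magnetization.} Write $\hat D_i=D_i(\emptyset)$ for a minus majority and $\hat D_i=D_i(\partial i)$ for a plus majority. Let $n(k)=|\{i:\hat D_i>\theta_k\}|$, which is nondecreasing in $k$. An isolated player of $W$ is satisfied in the minority if and only if $\hat D_i>\theta_k$. She is satisfied in the majority if and only if $\hat D_i<\theta_{k+1}$.

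Suppose that $n_0$ members of pairs have a large $\hat D_i$, and that our choice puts $b$ members of pairs in the minority. Put $d=n_0-b$, so that $d\le n(0)$. An extension with minority size $k$ exists if and only if
\begin{equation}\label{fixed}
n(k)=n(k+1)=k+d,
\end{equation}
and it is then unique. Since $|d|$ is at most twice the number of pairs, it suffices to prove the following for each fixed integer $d$: w.h.p., if $n(0)\ge d$, then \eqref{fixed} has exactly one solution in $[0,k_1]$.

Let $k_*$ be the first $k\ge0$ with $n(k)\le k+d$. The mean of $n(k_1)$ is $O(N^{1/2})$, so w.h.p.\ $k_*\le k_1$. The sequence $n(k)-k$ starts at or above $d$ and falls by at most one per step. Hence $n(k_*)=k_*+d$.

Condition on $k_*$ and on the gaps $\hat D_i$ exceeding $\theta_{k_*}$. The remaining $\hat D_i$ are independent and conditioned only to lie below $\theta_{k_*}$. For $k_*+l\le k_1+1$, each of them exceeds $\theta_{k_*+l}$ with probability at most $l\xi/N$, where $\xi=O(N^{-1/4})$. Indeed, for $h\le1$ the interval between the thresholds has length at most $4l/N$, and the density on it is $O(1-\theta_*)$. For $h>1$ the interval lies above $1$. Therefore
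\[
\Pr\big(n(k_*+l)-n(k_*)\ge l\text{ for some such }l\ge1\big)
\le\sum_{l\ge1}\binom Nl\Big(\frac{l\xi}{N}\Big)^l\le\sum_{l\ge1}(e\xi)^l\to0 .
\]
Outside this event, $n(k_*+1)=n(k_*)$, and $n(k)<k+d$ for $k_*<k\le k_1$. So $k_*$ is the unique solution of \eqref{fixed}, which proves (c).

If $h\ge1/2$, then $\mu=0$, so w.h.p.\ $Z_-=Z_+=1$. Both polarized profiles are equilibria unless some gap exceeds $\theta_1\ge1-1/N$, which has probability $O(1/N)$. This proves (d). $\square$

\medskip
\textbf{On Theorem (3)}:
Let $V=\{i:D_i(\emptyset)>2h|m_0|\}$, which contains each player independently with probability $p$. By Lemma (1)(ii) and the bounded differences inequality, the smallest and largest mIS of $V$ have sizes $\rho_{min}(p)N+o(N)$ and $\rho_{max}(p)N+o(N)$ w.h.p. Also w.h.p., for all $k$ with $|2k/N-1-m_0|\le\epsilon'$, the sets $V_k$ and $V$ differ in at most $(Ch\epsilon'+o(1))N$ players. Take $\epsilon'<|m_0|$ small. By Lemma (1)(ii) again, the extreme mIS sizes of all these $V_k$ are within $\epsilon N/2$ of $\rho_{min}(p)N$ and $\rho_{max}(p)N$. An equilibrium of size $k$ is a mIS of $V_k$ by Lemma (2), and this proves (a).

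For (b), choose $\Theta(\sqrt N)$ disjoint blocks $\{k,\dots,k+K^2+1\}$ within distance $\sqrt N$ of $\rho N$. Call a block \emph{quiet} if $V_k=V_{k+K^2+1}$. This means that no gap $D_i(\emptyset)$ falls in a certain interval of length $O(1/N)$, so its probability is bounded away from zero. The intervals of different blocks are disjoint, so these events have nonpositive covariances. By Chebyshev's inequality, w.h.p.\ some block is quiet. By Lemma (1)(iii), its set $V_k$ has a mIS $S$ with $k\le|S|\le k+K^2$. Since $V_{|S|}=V_{|S|+1}=V_k$, Lemma (2) shows that $S$ is an equilibrium. $\square$

\end{document}
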